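# Optimal Nonnested Model Selection Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies all model selection criteria that rank models by a score, including posterior odds under any prior. For smooth families of models in which most ties are nonnested, every consistent criterion misses improvements in fit of order $T^{-1/2}$ even between nested models, on average over models and parameters. We then find the smallest nested improvement that a criterion with worst-case overfitting probability $\alpha$ can detect. This requires asymptotically normal sample fits and a rich list of models, as in Gaussian subset regression with a growing number of regressors. The asymptotic bound is exact when the dimensions differ by $m<1/(2\alpha)$, and sharp to first order for all $m$ as $\alpha\to0$. For $m\geq3$ it is attained by rounding a penalized objective function to a randomly shifted grid, and in Gaussian regression no deterministic penalty on dimension attains it. Nor is any such penalty uniformly consistent there once dimensions reach order $\sqrt T$. Rounding is uniformly consistent for up to $D$ out of $p$ regressors whenever $D\log p=o(T)$.

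*JEL Classification:* C12; C44; C52
*Keywords: Model selection criteria, Nonnested, Posterior odds, Power envelope, Complete mixability*

## 1 Introduction

Economists usually compare models by giving each a score and ranking the scores. Information criteria, cross-validation errors and marginal likelihoods are all used in this way. The ranking should put a better fitting model ahead of a worse one, and a smaller model ahead of a larger one that fits no better. It should do so without assuming that the models are nested or that any of them is correct.

Hong and Preston (2005, 2012) study this requirement for scores of the form

$$\hat Q_a-\dim(a)\,C_T,$$

where $\hat Q_a$ is the maximized objective function of model $a$ in a sample of size $T$. Between nested models, any $C_T\to\infty$ with $C_T=o(T)$ is consistent. Ties between nonnested models also require $C_T/\sqrt T\to\infty$. They conclude that the BIC and posterior odds are inconsistent, and propose $C_T=\sqrt T\log T$.

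This remedy is expensive, since it discards a regressor whose $t$ statistic is of order $T^{1/4}$. One would hope that a better prior or a data-driven penalty could be severe in nonnested comparisons and behave like the BIC in nested ones. This paper asks whether that is possible, and what the best criterion is if it is not.

Our first result is negative. Consider smooth families of models in which most ties are nonnested. Every criterion that is consistent in the pointwise sense of Hong and Preston misses nested improvements in fit of order $T^{-1/2}$, on average over models and parameters. The BIC detects all those of larger order than $(\log T)/T$. The loss comes from the transitivity of the ranking, so no prior or penalty can remove it.

The central result measures the cost exactly. Let $\alpha$ bound the asymptotic probability that a larger model is preferred to a smaller one that is at least as good. Let $\omega/\sqrt T$ be the largest standard error of a difference in fit. In these units, let $R_m(\alpha)$ be the smallest improvement that some such criterion detects with probability tending to one, between nested models whose dimensions differ by $m$. Under asymptotic normality and a richness condition on the list of models,

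$$R_m(\alpha)=\min\Big\{mc+h:\ c,h\geq0,\ \frac1h\int_c^{c+h}\bar\Phi(z)\,dz\leq\alpha\Big\}\qquad\text{if }m\alpha<\tfrac12,$$

where $\bar\Phi$ is the standard normal tail probability. For $m\leq2$ the minimum is at the limit $h=0$, which is an ordinary penalty. For $m\geq3$ the optimal score is

$$\left\lfloor\frac1h\left(\frac{\hat Q_a}{\omega\sqrt T}-c\dim(a)\right)+U\right\rfloor.\tag{1.1}$$

Here $U$ is one uniform draw from $[0,1]$ shared by all models, and ties go to the smaller model. We call (1.1) the *rounded criterion*.

The conditions hold in Gaussian subset regression with a growing number of regressors. At $\alpha=0.05$, a deterministic penalty on dimension needs an improvement of $1.64m$ standard errors there. One rounded criterion needs fewer than 8, whatever $m$ is. Rounding also extends uniformly consistent selection from dimensions below $\sqrt T$ to dimensions $D$ with $D\log p=o(T)$, where $p$ is the number of candidate regressors.

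The closest earlier results are those of Hong and Preston and of Sin and White (1996), who give conditions on the penalty for consistency under misspecification. Yang (2005) shows that consistent selection conflicts with minimax rate estimation. For nested exponential families that conflict costs no more than a factor $\log\log T$ (van der Pas and Grünwald (2018)). The cost found here is a power of $T$. We know of no earlier lower bound on this cost that covers arbitrary scores.

Section 2 defines the class of criteria. Section 3 gives the cost of consistency, and Section 4 derives the power bound and the optimal criterion. Section 5 gives examples and Section 6 concludes. The theorems are proved in the appendices.

## 2 General Model Selection Criteria

Let $Y_T$ denote the data. Each model $a$ has an integer dimension $\dim(a)$ and a population fit $Q_a$, which depends on the distribution of the data. In the usual case $Q_a$ is the maximum of a population objective function and $\hat Q_a/T$ estimates it. We write $a\subset b$ when $a$ is nested in $b$.

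A *criterion* is any sequence of real scores $S_T(a,Y_T)$, jointly measurable in the model and the data. From any menu of models it selects one with the highest score, breaking ties toward smaller dimension. We write $b\succ a$ when $b$ has the strictly higher score. Auxiliary randomization is treated as part of $Y_T$.

The score may use all the data and may depend on the whole list of candidate models. In particular, posterior model probabilities are scores, even when the prior depends on $T$ or on the data.

### 2.1 Nested and Nonnested Comparisons

Take nested pairs $a\subset b$ and $\tilde a\subset\tilde b$ with $\dim(a)=\dim(\tilde a)<\dim(b)=\dim(\tilde b)$. Suppose that all four fits are within $O(T^{-1/2})$ of each other. The data may show clearly that $b$ improves on $a$ and that $\tilde b$ improves on $\tilde a$, because sampling errors cancel within a nested pair.

They do not cancel across the pairs. The data cannot rule out that $\tilde b$ ties with $a$, or that $b$ ties with $\tilde a$. A criterion that guards against these ties must set $S_T(a)\geq S_T(\tilde b)$ and $S_T(\tilde a)\geq S_T(b)$. It then cannot have both $b\succ a$ and $\tilde b\succ\tilde a$. Our lower bounds develop this observation.

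### 2.2 Related Literature

Pairwise tests such as those of Vuong (1989), Shi (2015) and Schennach and Wilhelm (2017) need not produce a ranking. Neither do confidence sets for the best model (Kim and Ramdas (2025)). Our bounds do not apply to such procedures. Chib, Shin and Simoni (2018) study the consistency of marginal likelihoods for misspecified moment models. Choi, Spencer and Miller (2026) address the instability of model weights at ties.

That imperfect discrimination leads to intransitivity goes back to Luce (1956) and Tversky (1969). Grouping fitness values and breaking ties by size is a heuristic in genetic programming (Luke and Panait (2002)). Randomly shifted rounding is a basic device in replicable estimation (Impagliazzo, Lei, Pitassi and Sorrell (2022)).

The function that determines $R_m(\alpha)$ is the dual bound of Embrechts and Puccetti (2006) for sums of dependent risks. Wang, Peng and Yang (2013) and Puccetti and Rüschendorf (2013) obtain sharp bounds for such sums from the mixability theorem of Wang and Wang (2011). Lemma 1 in Appendix B adapts their construction. What is new here is the reduction of optimal model ranking to that problem, and the resulting optimality of rounding.

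## 3 The Cost of Consistency

Let the data have distribution $P_{T,\theta}$, with $\theta$ in an open set $\Theta\subset\mathbb R^k$. Let $\mathcal A$ and $\mathcal B$ be families of models with $\dim(a)<\dim(b)$ for all $a\in\mathcal A$ and $b\in\mathcal B$. A criterion is *parsimonious* if, for every fixed $\theta$, $a$ and $b$,

$$Q_a(\theta)=Q_b(\theta)\quad\Longrightarrow\quad P_{T,\theta}(b\succ a)\to0.$$

This is the tie-breaking half of Hong and Preston's definition of consistency. No uniformity is required.

Let $\lambda$ be the uniform distribution on a compact set $\Theta_0\subset\Theta$ of positive volume. Let $\mu$ and $\nu$ be probability distributions on $\mathcal A$ and $\mathcal B$.

**ASSUMPTION 1** *For all $\theta\in\Theta$ and $v\in\mathbb R^k$, $P_{T,\theta+v/\sqrt T}$ is contiguous to $P_{T,\theta}$.*

**ASSUMPTION 2** *The fits are jointly measurable in the model and $\theta$. On a neighborhood of $\Theta_0$ they are twice continuously differentiable in $\theta$, and they and these derivatives are bounded uniformly over models. If $(\theta,a,b)$ has distribution $\lambda\times\mu\times\nu$, then*

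$$\lim_{\eta\to0}\limsup_{\epsilon\to0}\frac1\epsilon\Pr\big(|Q_b-Q_a|\leq\epsilon,\ |\nabla Q_b-\nabla Q_a|\leq\eta\big)=0.\tag{3.1}$$

**Remark:** At a nested tie $Q_b-Q_a$ is minimized, so its gradient vanishes. Condition (3.1) says that most ties between independently drawn models are not of this kind. The families may still contain many nested pairs.

**THEOREM 1** *Suppose Assumptions 1 and 2 hold. Let $(\theta_T,a_T,b_T)$ be random, with any joint distribution such that:*

1. *the laws of $(\theta_T,a_T)$ and $(\theta_T,b_T)$ are contiguous to $\lambda\times\mu$ and $\lambda\times\nu$, respectively;*
2. *$Q_{b_T}(\theta_T)-Q_{a_T}(\theta_T)=O_p(T^{-1/2})$.*

*Given this triple, draw the data from $P_{T,\theta_T}$. Then $\Pr(b_T\succ a_T)\to0$ for every parsimonious criterion.*

The dependence between $a_T$ and $b_T$ is unrestricted. They may be nested with probability one, and the likelihood ratio statistic between them may diverge at rate $\sqrt T$.

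For the intuition, divide the range of fits into cells of width proportional to $T^{-1/2}$. Two models drawn independently from one cell are close to a nonnested tie, so the smaller one usually wins. Since scores are ordered, almost all the small models in the cell must then outrank almost all the large ones, including those in which they are nested.

## 4 Optimal Criteria

### 4.1 Level and power

We now allow a positive probability of overfitting. Let $\mathcal P_T$ be a class of distributions, $\mathcal M_T$ a list of models and $\omega>0$ a constant. A criterion has *level* $\alpha$ if

$$\limsup_{T\to\infty}\ \sup P(b\succ a)\leq\alpha.$$

The supremum is over $P\in\mathcal P_T$ and $a,b\in\mathcal M_T$ with $\dim(a)<\dim(b)$ and $Q_b(P)\leq Q_a(P)$.

The *power* $\pi_m(\Delta)$ of a criterion is the infimum of $\liminf_TP_T(b_T\succ a_T)$ over all sequences $P_T\in\mathcal P_T$ and $a_T\subset b_T$ with

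$$\dim(b_T)-\dim(a_T)=m,\qquad\sqrt T\,(Q_{b_T}-Q_{a_T})/\omega\to\Delta.$$

Its *resolution* is the smallest number above which $\pi_m(\cdot)$ equals one. Let $R_m(\alpha)$ be the infimum of the resolution over criteria of level $\alpha$.

**ASSUMPTION 3** *For all sequences $P_T\in\mathcal P_T$ and $a_T,b_T\in\mathcal M_T$, every subsequence has a further subsequence along which*

$$N_T\equiv\frac{\hat Q_{b_T}-\hat Q_{a_T}-T(Q_{b_T}-Q_{a_T})}{\omega\sqrt T}\xrightarrow{d}N(0,\rho^2)$$

*for some $\rho\in[0,1]$. If $a_T\subset b_T$ and $Q_{b_T}-Q_{a_T}\to0$, then $\rho=0$.*

**ASSUMPTION 4** *For the given $m$ and each $\Delta>0$, there are distributions $P_{T,\tau}$ indexed by $\tau\in\mathbb R^k$, a set $\mathcal U\subset\mathbb R^k$ of three points at unit distance from each other, and models $M_T(u,j,s)\in\mathcal M_T$ indexed by $u\in\mathcal U$, $j\in\{0,\dots,m\}$ and $s\geq0$. They are measurable in $\tau$ and $s$, and satisfy the following.*

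1. *There are statistics $X_T$ such that, under $P_{T,0}$ and for each $\tau$,*
$$\log\frac{dP_{T,\tau}}{dP_{T,0}}=\tau'X_T-\frac{|\tau|^2}2+o_p(1),\qquad X_T\xrightarrow{d}N(0,I_k).$$
2. *For $(\tau,s)$ in any bounded set and $T$ large, $P_{T,\tau}\in\mathcal P_T$, $\dim M_T(u,j,s)=d_0+j$ for a constant $d_0$, and $M_T(u,0,s)\subset M_T(u,m,s)$.*
3. *Uniformly for bounded $(\tau,s)$, the fit $Q$ of $M_T(u,j,s)$ under $P_{T,\tau}$ satisfies*
$$\sqrt T\,Q/\omega=\kappa_T(\tau)+u'\tau+s+\Delta1(j=m)+o(1),$$
*where $\kappa_T(\tau)$ is common to all these models.*

**Remark:** Assumption 3 is a uniform version of the usual limit theory for nested and nonnested comparisons. Assumption 4 says that the list contains three mutually nonnested groups of models whose relative fit cannot be estimated with standard error below $\omega/\sqrt T$. Each group offers a range of dimensions and fits. Two groups suffice for Theorem 2 when $m=1$ or $\ell$ is even.

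### 4.2 A power bound

Let $\phi$ be the standard normal density, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$. Put

$$A(c,h)=\frac1h\int_c^{c+h}\bar\Phi(z)\,dz,\qquad\gamma_m(\Delta)=\min\{A(c,h):c,h\geq0,\ mc+h=\Delta\},$$

with $A(c,0)=\bar\Phi(c)$. The function $\gamma_m$ decreases continuously and strictly from $1/2$ to $0$. Let $r_m(\alpha)$ be its inverse, which is the minimum displayed in the introduction. We have

$$\gamma_m(\Delta)=\bar\Phi(\Delta/m)\ \text{ for }m\leq2,\qquad\gamma_m(\Delta)<\bar\Phi(\Delta/m)\ \text{ for }m\geq3.\tag{4.1}$$

The equality holds because $\bar\Phi$ is decreasing and convex on $[0,\infty)$. The inequality holds because $A(c,h)=\bar\Phi(c+h/2)+O(h^2)$ and $c+h/2=\Delta/m+h(1/2-1/m)$.

**THEOREM 2** *Under Assumption 4, every criterion of level $\alpha\geq0$ satisfies the following for all $\Delta>0$.*

1. *If $m=1$, then $2\pi_1(\Delta)-1\leq\alpha/\bar\Phi(\Delta)$.*
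2. *If $2\leq\ell\leq m$, and either $\ell=2$ or $\ell\gamma_\ell(\Delta)\leq1/2$, then $\pi_m(\Delta)\leq\alpha/\gamma_\ell(\Delta)$.*

The proof connects the two nested models by a chain of $\ell$ nonnested comparisons, each raising the dimension. If the largest model outranks the smallest, the larger model must win at least one link. The intermediate models are chosen at random, after seeing the data. The estimated gains along the links then add up to exactly $\Delta$, while each gain on its own resembles a draw from the tail of the null distribution.

Such a chain exists for the same reason that dependent risks can have a large sum. When it is at most $1/2$, $m\gamma_m(\Delta)$ is the largest possible value of $\Pr(Z_1+\dots+Z_m\geq\Delta)$ over joint distributions with standard normal marginals. Thus for $m\alpha<1/2$, $r_m(\alpha)$ is a worst-case Value-at-Risk.

### 4.3 The rounded criterion

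**THEOREM 3** *Under Assumption 3, the rounded criterion (1.1) with $c\geq0$ and $h>0$ has level $A(c,h)$, and*

$$\pi_m(\Delta)\geq\min\{1,(\Delta-mc)_+/h\}\quad\text{for all }m\text{ and }\Delta.$$

*If Assumption 4 also holds and $0<\alpha<1/2$, then:*

1. *If $m\geq2$ and $m\gamma_m(\Delta)\leq1/2$, the supremum of $\pi_m(\Delta)$ over all criteria of level $\alpha$ is $\min\{1,\alpha/\gamma_m(\Delta)\}$.*
2. *$R_m(\alpha)\leq r_m(\alpha)$, with equality if $m\alpha<1/2$. If $m\alpha\geq1/2$, then $R_m(\alpha)\geq r_\ell(\alpha)$ for every integer $\ell$ with $2\leq\ell<1/(2\alpha)$.*
3. *As $\alpha\to0$, uniformly over those $m$ for which Assumption 4 holds,*
$$R_m(\alpha)=(1+o(1))\,\frac{\phi(z_q)}{\alpha},\qquad q=\min\{m\alpha,1/2\}.$$

A penalty pays separately for each added dimension, at a total cost $mc$. Rounding costs $h$ once and protects every comparison. By (4.1), a pure penalty is optimal for $m\leq2$, while $r_m(\alpha)<mz_\alpha$ for $m\geq3$.

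When $m\alpha\geq1/2$, part 3 shows that it is first-order optimal to use no penalty at all. The choice $c=0$ and $h=\phi(0)/\alpha$ has level $\alpha$ and resolution at most $h$ for every $m$. The following table gives values for $\alpha=0.05$.

| $m$ | 1 | 2 | 3 | 5 | 9 | 50 |
|---|---|---|---|---|---|---|
| Pure penalty, $mz_\alpha$ | 1.6 | 3.3 | 4.9 | 8.2 | 14.8 | 82.2 |
| Optimum, $R_m(\alpha)$ | 1.6 | 3.3 | 4.6 | 6.4 | 7.9 | 7.9 to 8.0 |

## 5 Examples

### 5.1 Linear restrictions

Let $y_t=x_t'\theta+e_t$, with $(x_t,e_t)$ i.i.d. $N(0,I_{k+1})$. A model restricts $\theta$ to a linear subspace $a$ with projection matrix $\Pi_a$. Its least squares fit is $Q_a=-1-|\theta|^2+|\Pi_a\theta|^2$. Let $\mu$ and $\nu$ be uniform on the subspaces of dimensions $d$ and $d'$, where $1\leq d<d'\leq k-2$. Take $\Theta_0=\{1\leq|\theta|\leq2\}$.

Assumption 1 is standard. To check (3.1), condition on $\theta$ and write

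$$\Pi_a\theta=B_a\theta+\sqrt{B_a(1-B_a)}\,|\theta|\,u_a.$$

Here $B_a$ is Beta$(d/2,(k-d)/2)$ and $u_a$ is an independent uniform unit vector orthogonal to $\theta$. Do the same for $b$. Then $|Q_b-Q_a|\geq|B_b-B_a|$, and

$$|\nabla Q_b-\nabla Q_a|\geq V\equiv2\sqrt{B_a(1-B_a)}\ \mathrm{dist}(u_a,\mathbb Ru_b).$$

The variable $B_b$ has a bounded density and is independent of $(B_a,V)$. The probability in (3.1) is therefore at most a constant times $\epsilon\Pr(V\leq\eta)$. Since $V>0$ almost surely, (3.1) holds.

Now draw a nested pair $a\subset b$ uniformly. Draw a uniform unit vector $v$ in $b\cap a^\perp$. Draw $\theta_0$ uniformly from the part of $\Theta_0$ orthogonal to $b\cap a^\perp$, and put $\theta_T=\theta_0+\delta_Tv$. Then $Q_b-Q_a=\delta_T^2$.

The law of $(\theta_T,a)$ is rotation invariant, so it is determined by the law of $(|\Pi_a\theta_T|^2,|\theta_T-\Pi_a\theta_T|^2)$. The latter is a shift of size $\delta_T^2$ of a fixed density that is absolutely continuous with respect to its counterpart under $\lambda\times\mu$. Shifts are continuous in $L^1$, so condition 1 of Theorem 1 holds when $\delta_T\to0$. The same argument applies to $b$.

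Hence **every criterion that is parsimonious for these linear restrictions omits a coefficient $\delta_T=O(T^{-1/4})$ with average probability tending to one.** The BIC retains it whenever $\delta_T/\sqrt{(\log T)/T}\to\infty$.

### 5.2 Subset regression

Let $(y_t,x_t)$ be i.i.d. normal with mean zero and an arbitrary nonsingular covariance matrix, where $x_t$ has $p_T$ components. The models are all subsets of at most $D_T$ regressors. With $\sigma_a^2$ the population residual variance and $RSS_a$ the residual sum of squares, put

$$Q_a=-\frac12\log\sigma_a^2,\qquad\hat Q_a=-\frac T2\log\frac{RSS_a}{T-\dim(a)}.$$

A *penalized criterion* has scores $\hat Q_a-C_T(\dim(a))$ for a nonrandom function $C_T$. This covers the AIC, the BIC and Hong and Preston's criterion.

Call a sequence of covariance matrices and menus *separated* if, for some $\delta>0$, each model on the menu either has the best fit on the menu or falls short of it by at least $\delta$. A criterion is *uniformly consistent* if, along every separated sequence, it selects a best model of smallest dimension with probability tending to one.

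**THEOREM 4** *Suppose $D_T\to\infty$, $D_T=o(T)$ and $p_T>D_T$.*

1. *Assumptions 3 and 4 hold with $\omega=1$, for every $m$.*
2. *Every penalized criterion of level $\alpha\in(0,1/2)$ has resolution at least $mz_\alpha$.*
3. *If $\limsup D_T/\sqrt T>0$, no penalized criterion is uniformly consistent.*
4. *If $D_T\log p_T=o(T)$, the rounded criterion with $c=0$ and $h=h_T$ is uniformly consistent, provided $h_T/\sqrt{D_T\log p_T}\to\infty$ and $h_T/\sqrt T\to0$.*

**Remark:** Most criteria score a model using only $y$ and that model's own regressors. For such a criterion and $a\subset b$, the probability of $b\succ a$ does not change when the regressors outside $b$ are replaced by independent noise. The power bounds of Theorem 2 then hold even when power is evaluated only at distributions for which $b$ is the true model.

### 5.3 Minimum distance models

Let $y_t$ be i.i.d. $N(\theta,I_k)$ with $|\theta|\leq1$ and $k>m$. Let the models be the affine subspaces at distance at least 2 from the origin, so that all are misspecified. Put $Q_a=-\mathrm{dist}(\theta,a)$ and $\hat Q_a=-T\,\mathrm{dist}(\bar y,a)$.

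The gradient of $Q_a$ is a unit vector and its Hessian is bounded. For $a\subset b$, the cosine between the two gradients is $Q_b/Q_a$. Assumption 3 therefore holds with $\omega=2$.

Assumption 4 holds with two groups. Let $\iota_1,\dots,\iota_k$ be the coordinate vectors, take $\theta=\tau\iota_1/\sqrt T$ for scalar $\tau$, and let $\mathcal U=\{\pm1/2\}$. For $s\leq\sqrt T/2$, let $M_T(\pm1/2,j,s)$ pass through $\pm(3-2s/\sqrt T)\iota_1$ with directions $\iota_2,\dots,\iota_{j+1}$. When $j=m$, turn the last direction toward $\iota_1$ by the angle $\eta$ that solves $3(1-\cos\eta)=2\Delta/\sqrt T$.

Hence $R_m(\alpha)=r_m(\alpha)$ when $m\alpha<1/2$ and $m$ is one or even. The optimal criterion here is based on the square root of the $J$ statistic $T\,\mathrm{dist}(\bar y,a)^2$.

## 6 Conclusion

The $\sqrt T$ scale of Hong and Preston's penalty is a cost of ranking models. When nonnested ties are common, a ranking that resolves them in favor of parsimony also ignores nested improvements of the same size. This applies to posterior odds under any prior.

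The additive form of the penalty can be improved. For rich lists of models with asymptotically normal fits, the optimal criterion combines a smaller penalty with rounding once dimensions differ by three or more. Its resolution stays bounded as the difference in dimension grows. For fixed $\alpha$ and $m\alpha\geq1/2$ the optimum is only bracketed, although the two ends of the bracket differ by less than one percent at $\alpha=0.05$.

## A Proof of Theorem 1

Write $f=Q_b-Q_a$ and fix $K>0$.

*Step 1: independent near ties.* We show that

$$\sqrt T\iiint1\big(|f(\theta)|\leq K/\sqrt T\big)\,P_{T,\theta}(b\succ a)\,d\lambda\,d\mu\,d\nu\to0.\tag{A.1}$$

By (3.1), it suffices to prove this with the integral restricted to $|\partial f/\partial\theta_i|>\eta$, for each coordinate $i$ and each $\eta>0$.

Fix $a$, $b$ and the other coordinates, and regard $f$ as a function of $\theta_i$. Cover the range of $\theta_i$ by finitely many intervals of length $\delta$. By Assumption 2, $\delta$ can be chosen, independently of what was fixed, with the following property. If an interval contains a point of $\Theta_0$ where $|f'|>\eta$, then its $\delta$-enlargement lies in $\Theta$ and $|f'|\geq\eta/2$ on that enlargement.

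Such an enlargement contains at most one zero $\theta^*$ of $f$. Once $2K/(\eta\sqrt T)<\delta$, every point of the interval with $|f|\leq K/\sqrt T$ lies within $2K/(\eta\sqrt T)$ of a zero. The interval's contribution is therefore either zero or at most a constant times

$$\int_{|v|\leq2K/\eta}P_{T,\theta^*+v\iota_i/\sqrt T}(b\succ a)\,dv,$$

where $\iota_i$ is the $i$th coordinate vector. This integral is bounded by $4K/\eta$. It tends to zero by parsimony at $\theta^*$, contiguity and dominated convergence. Dominated convergence over $a$, $b$ and the other coordinates gives (A.1).

*Step 2: few models are exceptional.* Partition the real line into cells of length $K/\sqrt T$, with an independent uniform shift. Given $\theta$, the data and the shift, let $\mu_I$ and $\nu_I$ be the restrictions of $\mu$ and $\nu$ to models whose fit lies in the cell $I$. Put $E_I=(\mu_I\times\nu_I)\{b\succ a\}$.

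Call $a$ *exceptional* if its fit lies in a cell $I$ and

$$\nu_I\{\tilde b:\tilde b\succ a\}>\sqrt{E_I}.$$

Call $b$ *exceptional* if its fit lies in a cell $I$ and

$$\nu_I\{\tilde b:S_T(\tilde b)\geq S_T(b)\}\leq\sqrt{E_I}.$$

The exceptional $a$ in $I$ have $\mu$-measure at most $\sqrt{E_I}$, by Markov's inequality. The exceptional $b$ in $I$ form an increasing union of upper level sets of the score, each of $\nu_I$-measure at most $\sqrt{E_I}$. They therefore obey the same bound.

If $a$ and $b$ share a cell and $b\succ a$, then every $\tilde b$ scoring at least as high as $b$ also outranks $a$. So at least one of $a$ and $b$ is exceptional.

The fits are bounded, so only $O(\sqrt T)$ cells are occupied. With $\theta\sim\lambda$, the Cauchy–Schwarz inequality and (A.1) give

$$E\sum_I\sqrt{E_I}\leq\Big(O(\sqrt T)\,E\sum_IE_I\Big)^{1/2}\to0.$$

*Step 3: dependent pairs.* Let $g_T(\theta,a)$ be the probability, over the data and the shift, that $a$ is exceptional. Step 2 shows that $g_T\to0$ in $L^1(\lambda\times\mu)$. By contiguity, $Eg_T(\theta_T,a_T)\to0$. The same holds for $b_T$. Hence

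$$\limsup_T\Pr(b_T\succ a_T)\leq\limsup_TE\min\big\{1,\sqrt T\,|Q_{b_T}-Q_{a_T}|/K\big\},$$

since the expectation on the right is the probability that the two fits fall in different cells. Let $K\to\infty$ and use condition 2. ■

## B Proof of Theorem 2

We use the following theorem of Wang and Wang (2011). Let $F$ be a distribution with a monotone density on its support $[c,d]$, and with mean $\bar x$ satisfying

$$c+(d-c)/\ell\leq\bar x\leq d-(d-c)/\ell.$$

Then there are $\ell$ random variables, each with distribution $F$, whose sum equals $\ell\bar x$ almost surely.

**LEMMA 1** *Let $\Delta>0$ and $\ell\geq2$, with either $\ell=2$ or $\ell\gamma_\ell(\Delta)\leq1/2$. There are random variables $W_1,\dots,W_\ell$ with sum $\Delta$, each having a density bounded by $\phi/(\ell\gamma_\ell(\Delta))$.*

*Proof.* For $\ell=2$, let $W_1$ have density $\min\{\phi(w),\phi(\Delta-w)\}/(2\bar\Phi(\Delta/2))$, and put $W_2=\Delta-W_1$. The claim follows from (4.1).

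For $\ell\geq3$, write $\gamma=\gamma_\ell(\Delta)$ and $d=\Delta-(\ell-1)c$. The function

$$H(c)=\int_c^{d}\bar\Phi(z)\,dz-\gamma(\Delta-\ell c)$$

is nonnegative on $[0,\Delta/\ell]$. It vanishes at a minimizer $c$ in the definition of $\gamma$, and $c<\Delta/\ell$ by (4.1). Its derivative is

$$H'(c)=\ell\gamma-\bar\Phi(c)-(\ell-1)\bar\Phi(d).$$

Since $\ell\gamma\leq1/2$, we have $H'(0)<0$ and hence $H(0)>0$. So the minimizer is interior, with $H'(c)=0$ and $H''(c)\geq0$. These conditions read

$$\bar\Phi(c)-\bar\Phi(d)=\ell\big(\gamma-\bar\Phi(d)\big),\qquad(\ell-1)^2\phi(d)\leq\phi(c).\tag{B.1}$$

Integration by parts and $H(c)=0$ give

$$\int_c^d(z-c)\phi(z)\,dz=(d-c)\big(\gamma-\bar\Phi(d)\big).$$

By (B.1), the normal distribution truncated to $[c,d]$ has mean $c+(d-c)/\ell=\Delta/\ell$. Its density is decreasing because $c>0$. The theorem of Wang and Wang then gives a measure $\Gamma_0$ on $\{w\in\mathbb R^\ell:\sum w_i=\Delta\}$ whose marginals all have density $\phi1_{[c,d]}$.

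For $i=1,\dots,\ell$, let $\Gamma_i$ be the measure under which $w_i$ has density $\phi1_{(d,\infty)}$ and every other coordinate equals $(\Delta-w_i)/(\ell-1)$. Each marginal of $\Gamma=\Gamma_0+\dots+\Gamma_\ell$ has density $\phi$ on $[c,\infty)$. At $c-v$ with $v>0$, its density is

$$(\ell-1)^2\phi\big(d+(\ell-1)v\big)\leq(\ell-1)^2\phi(d)e^{-v^2/2}\leq\phi(c)e^{-v^2/2}\leq\phi(c-v).$$

By (B.1), the total mass of $\Gamma$ is $\bar\Phi(c)-\bar\Phi(d)+\ell\bar\Phi(d)=\ell\gamma$. Normalizing $\Gamma$ proves the lemma. ■

Now fix a large $L$. Draw $\tau$ uniformly from $[-L,L]^k$, and then draw $Y=Y_T$ from $P_{T,\tau}$. Independently, draw $\xi$ uniformly from $[L^2,2L^2]$. Write $X=X_T$. A quantity is called *negligible*, and denoted generically by $\varepsilon$, if $\lim_{L\to\infty}\limsup_{T\to\infty}|\varepsilon|=0$.

*Step 1: the estimation error is nearly independent of the data.* Let $Z\sim N(0,I_k)$ be independent of $Y$. We claim that

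$$\text{the total variation distance between }(Y,X-\tau)\text{ and }(Y,Z)\text{ is negligible.}\tag{B.2}$$

Let $\mathcal E=\{|X|_\infty\leq L-\sqrt L\}$. By Le Cam's third lemma, $X-\tau\xrightarrow{d}N(0,I_k)$ under each $P_{T,\tau}$. So $\Pr(\mathcal E^c)$ is negligible.

By Le Cam's first lemma, $P_{T,\tau}$ is contiguous to $P_{T,0}$. Its likelihood ratio is thus uniformly integrable, and the mass of its singular part tends to zero. The function $\exp(\tau'X-|\tau|^2/2)$ is bounded on $\mathcal E$. It follows that on $\mathcal E$ the measures $P_{T,\tau}$ and $\exp(\tau'X-|\tau|^2/2)P_{T,0}$ differ by $o(1)$ in total variation. Bounded convergence extends this to the joint measures of $(\tau,Y)$.

Under the approximating joint measure, the conditional law of $X-\tau$ given $Y$ is standard normal conditioned on a set that contains $[-\sqrt L,\sqrt L]^k$. This proves (B.2).

*Step 2: single comparisons.* Set $M_T(u,j,s)=M_T(u,j,0)$ for $s<0$, and define

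$$\hat M(u,j,f)=M_T\big(u,j,\ f-u'X-\Delta1(j=m)\big).$$

This is the model in group $u$ with index $j$ whose estimated fit is $f$.

Let $(V,W)$ have a fixed distribution and be independent of $(\tau,Y,\xi)$. The probability that $|V-u'X|>L^{3/2}$ is negligible. A shift of at most $L^{3/2}$ changes the law of $\xi$ by at most $L^{-1/2}$ in total variation. So in any event determined by $(Y,W,\xi+V-u'X)$, the last entry can be replaced by $\xi$ at negligible cost.

The first consequence is

$$\Pr\big\{\hat M(u,m,\xi+V+\Delta)\succ\hat M(u,0,\xi+V)\big\}\geq\pi_m(\Delta)-\varepsilon.\tag{B.3}$$

Indeed, after the replacement the event is $M_T(u,m,\xi)\succ M_T(u,0,\xi)$. Given $(\tau,\xi)$, this is a nested comparison whose normalized gap tends to $\Delta$ uniformly. The definition of power applies along every sequence of values of $(\tau,\xi)$ in their bounded range, and hence uniformly.

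Next suppose that $W$ has a density bounded by $\phi/q$ for a constant $q>0$, that $\tilde u\neq u$ and that $\tilde\jmath>j$. We claim that

$$\Pr\big\{\hat M(\tilde u,\tilde\jmath,\xi+V+W)\succ\hat M(u,j,\xi+V)\big\}\leq\alpha/q+\varepsilon.\tag{B.4}$$

After the replacement the event is

$$M_T\big(\tilde u,\tilde\jmath,\ \xi+W-(\tilde u-u)'X-\Delta1(\tilde\jmath=m)\big)\succ M_T(u,j,\xi).$$

Since $W$ is independent of $(Y,\xi)$, its probability is at most $1/q$ times the probability obtained when $W$ is standard normal. By (B.2) and $|\tilde u-u|=1$, this standard normal can in turn be replaced by $(\tilde u-u)'(X-\tau)-1/L$ at negligible cost. The larger model then becomes

$$M_T\big(\tilde u,\tilde\jmath,\ \xi-(\tilde u-u)'\tau-1/L-\Delta1(\tilde\jmath=m)\big).$$

Neither model now depends on the data. For large $L$ their last arguments lie in a bounded subset of $[0,\infty)$. By Assumption 4, the normalized fit of the larger model minus that of the smaller is $-1/L+o(1)$, uniformly in $(\tau,\xi)$. The level condition bounds the conditional probability of the event by $\alpha+o(1)$, which proves (B.4).

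*Step 3: the chain.* For part 2, take $W_1,\dots,W_\ell$ from Lemma 1, independent of $(\tau,Y,\xi)$. Choose $0=j_0<\dots<j_\ell=m$. Choose $u_0,\dots,u_\ell\in\mathcal U$ with $u_\ell=u_0$ and consecutive points distinct. Three points allow this for every $\ell\geq2$, and two suffice when $\ell$ is even. Put

$$a_i=\hat M(u_i,j_i,\ \xi+W_1+\dots+W_i).$$

If $a_\ell\succ a_0$, then $a_i\succ a_{i-1}$ for some $i$. Since $\sum W_i=\Delta$, (B.3) and (B.4) give

$$\pi_m(\Delta)\leq\ell\cdot\frac{\alpha}{\ell\gamma_\ell(\Delta)}+\varepsilon.$$

For part 1, take $(W_1,W_2)$ from Lemma 1 with $\ell=2$ and sum $2\Delta$, so that $q=2\bar\Phi(\Delta)$. With $\tilde u\neq u$, put

$$a=\hat M(u,0,\xi),\quad b=\hat M(u,1,\xi+\Delta),\quad\tilde a=\hat M(\tilde u,0,\xi+W_1-\Delta),\quad\tilde b=\hat M(\tilde u,1,\xi+W_1).$$

If both $b\succ a$ and $\tilde b\succ\tilde a$, then $\tilde b\succ a$ or $b\succ\tilde a$. The estimated gains in these last two comparisons are $W_1$ and $W_2$. So (B.3) and (B.4) give $2\pi_1(\Delta)-1\leq2\alpha/q+\varepsilon$.

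Letting $T\to\infty$ and then $L\to\infty$ proves both parts. ■

## C Proof of Theorem 3

Let $\psi(x)=\min\{1,x_+\}$. For any $x$ and $y$,

$$\Pr\big(\lfloor y+x+U\rfloor>\lfloor y+U\rfloor\big)=\psi(x).$$

If $\dim(b)>\dim(a)$ and $Q_b\leq Q_a$, the probability of $b\succ a$ under (1.1) is therefore at most $E\psi((N_T-c)/h)$. By Assumption 3 and $c\geq0$, every subsequential limit of this bound has the form

$$E\psi\big((\rho Z-c)/h\big)\leq E\psi\big((Z-c)/h\big)=A(c,h),$$

with $Z$ standard normal. Along the sequences that define power, $N_T\xrightarrow{p}0$, so the probability of $b\succ a$ tends to $\psi((\Delta-mc)/h)$. This proves the first assertion.

*Part 1.* The upper bound is Theorem 2 with $\ell=m$. For the converse, choose $c\geq0$ and $h>0$ with $mc+h=\Delta$ and $A(c,h)$ arbitrarily close to $\gamma_m(\Delta)$. Use (1.1) with probability $\min\{1,\alpha/A(c,h)\}$, and otherwise give all models the same score. This criterion has level $\alpha$, and its power at $\Delta$ equals that probability.

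*Part 2.* If $\Delta>r_m(\alpha)$, there are $c\geq0$ and $h>0$ with $mc+h=\Delta$ and $A(c,h)\leq\alpha$. Hence $R_m(\alpha)\leq r_m(\alpha)$.

Now let $\ell\alpha<1/2$, with either $2\leq\ell\leq m$ or $\ell=m=1$. For $\Delta$ slightly below $r_\ell(\alpha)$ we have $\alpha<\gamma_\ell(\Delta)\leq1/(2\ell)$. Theorem 2 then gives $\pi_m(\Delta)<1$ for every criterion of level $\alpha$. Hence $R_m(\alpha)\geq r_\ell(\alpha)$.

*Part 3.* Let $G(c)=\int_c^\infty\bar\Phi(z)\,dz=\phi(c)-c\bar\Phi(c)$. Differentiation shows that, for $x>0$,

$$\min_{c\geq0}\{xc+G(c)\}=\phi\big(z_{\min\{x,1/2\}}\big).\tag{C.1}$$

The choice $h=G(c)/\alpha$ gives $A(c,h)\leq\alpha$. So (C.1) with $x=m\alpha$ yields $R_m(\alpha)\leq\phi(z_q)/\alpha$.

For the lower bound, let $\ell$ be the largest integer with $\ell\leq m$ and $\ell\alpha<1/2$. For small $\alpha$, part 2 gives

$$R_m(\alpha)\geq r_\ell(\alpha)=\ell c+h$$

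for some $(c,h)$ with $A(c,h)=\alpha$. It suffices to consider sequences with $\alpha\to0$ along which $q$ converges.

If $q\to0$, then eventually $\ell=m$. Since $A(c,h)\geq\bar\Phi(c+h/m)/m$, we get $r_m(\alpha)\geq mz_q=qz_q/\alpha$. Mills' ratio gives $qz_q/\phi(z_q)\to1$.

If $q$ has a positive limit, use $\alpha h=G(c)-G(c+h)$ and $c+h\geq z_\alpha$. By (C.1),

$$\alpha r_\ell(\alpha)\geq\ell\alpha c+G(c)-G(z_\alpha)\geq\phi(z_{\ell\alpha})-o(1).$$

Since $|\ell\alpha-q|\leq\alpha$, the right side equals $\phi(z_q)(1+o(1))$. ■

## D Proof of Theorem 4

*Part 1, Assumption 3.* Let $\epsilon_{at}$ be the population residual of model $a$ divided by $\sigma_a$, and let $d=\dim(a)$. These residuals are independent of the included regressors. Hence

$$RSS_a/\sigma_a^2=\sum_t\epsilon_{at}^2-\chi_d^2,$$

where the last term is chi-square with $d$ degrees of freedom and so equals $d+o_p(\sqrt T)$. Expanding the logarithm gives

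$$N_T=\frac1{2\sqrt T}\sum_t\big(\epsilon_{at}^2-\epsilon_{bt}^2\big)+o_p(1).$$

The leading term has variance $1-r^2$, where $r$ is the correlation between the two residuals. Lyapunov's theorem applies along any subsequence on which $r$ converges. If $a\subset b$, then $r=\sigma_b/\sigma_a=e^{Q_a-Q_b}$, which tends to one when $Q_b-Q_a\to0$.

*Part 1, Assumption 4.* For $\tau\in\mathbb R^3$, let $e_0,\dots,e_3$ be independent centered normals. Let $e_0$ have variance one and $e_i$ have variance $\exp(-\sqrt2\tau_i/\sqrt T)$ for $i=1,2,3$. Put $y=e_0+e_1+e_2+e_3$. For $i=1,2,3$, define the regressors

$$x_i=y-e_i,\qquad w_{i,s}=\Big(\frac{2s}{\sqrt T}\Big)^{1/2}e_i+\eta_{i,s},\qquad v_i=\Big(\frac{2\Delta}{\sqrt T}\Big)^{1/2}e_i+\eta_i.$$

The $\eta$'s are independent standard normals, and $s$ runs over the grid $\{0,1/n_T,\dots,n_T\}$. All remaining regressors are independent standard normal noise. Let $n_T\to\infty$ slowly enough that at least $m$ noise regressors remain.

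The data are an invertible linear function of independent shocks, and this function does not depend on $\tau$. So the covariance matrix is nonsingular, and the likelihood ratio is that of the samples of $e_1,e_2,e_3$. The information for a normal log variance is $1/2$, which gives the required expansion with identity information matrix.

Let $u_i=\iota_i/\sqrt2$, and let $\bar s$ be the grid point nearest to $s$. Let $M_T(u_i,j,s)$ consist of $x_i$, $w_{i,\bar s}$ and $j$ noise regressors, the last of which is replaced by $v_i$ when $j=m$. The dimension and nesting conditions hold with $d_0=2$.

We have $y=x_i+e_i$, and $x_i$ is independent of $(e_i,w_{i,\bar s},v_i)$. The reciprocal of the residual variance of $M_T(u_i,j,s)$ is therefore

$$\exp\big(\sqrt2\tau_i/\sqrt T\big)+2\big(\bar s+\Delta1(j=m)\big)/\sqrt T.$$

Hence $\sqrt TQ=u_i'\tau+s+\Delta1(j=m)+o(1)$, uniformly on bounded sets.

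*Parts 2 and 3.* Take $y$, $x_1$ and $x_2$ as above with $\tau=0$, and let all other regressors be noise. For $1\leq j<D_T$, compare $x_1$ plus $j-1$ noise regressors with $x_2$ plus $j$ noise regressors. These two models tie and have independent residuals. So $N_T\xrightarrow{d}N(0,1)$ along every sequence $j=j_T$. Put

$$\delta_T=\min_{1\leq j<D_T}\frac{C_T(j+1)-C_T(j)}{\sqrt T}.$$

Then level $\alpha$ requires $\liminf\delta_T\geq z_\alpha$, and uniform consistency requires $\delta_T\to\infty$.

For part 2, replace one noise regressor by $v_1$. Let $a=\{x_1\}$, and let $b$ add $v_1$ and $m-1$ noise regressors. Then $(\hat Q_b-\hat Q_a)/\sqrt T\xrightarrow{p}\Delta$, while the normalized difference in penalties is at least $m\delta_T$. So $\pi_m(\Delta)=0$ for $\Delta<mz_\alpha$.

For part 3, let $a$ be one noise regressor, and let $b$ consist of $x_1$ and $D_T-1$ noise regressors. Then $Q_b-Q_a=\log2$ and $\hat Q_b-\hat Q_a=O_p(T)$. The difference in penalties is at least $(D_T-1)\delta_T\sqrt T$. If $\delta_T\to\infty$, this is of larger order than $T$ along a subsequence. The worse model is then selected with probability tending to one along that subsequence.

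*Part 4.* There are at most $(p_T+1)^{D_T}$ models, and $RSS_a/\sigma_a^2$ is chi-square with $T-\dim(a)$ degrees of freedom. The standard bound $\Pr(|\chi_n^2/n-1|>x)\leq2e^{-nx^2/8}$ for $0<x<1$ and a union bound give

$$\zeta_T\equiv\max_a\frac{|\hat Q_a-TQ_a|}{\sqrt T}=O_p\big(\sqrt{D_T\log p_T}\big)=o_p(h_T).$$

For the best models on the menu, the values $\hat Q_a/\sqrt T$ lie in an interval of length $2\zeta_T$. Given the sample, they all receive the same score with probability at least $1-2\zeta_T/h_T$.

Every other model lies below them by at least $\delta\sqrt T-2\zeta_T$. This exceeds $h_T$ with probability tending to one, and in that case its score is strictly lower. The tie-breaking rule then selects a best model of smallest dimension. ■
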